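\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Hh}{{\mathcal H}}
\newcommand{\Ll}{{\mathcal L}}
\newcommand{\Mm}{{\mathcal M}}
\newcommand{\Nn}{{\mathcal N}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Xx}{{\mathcal X}}
\newcommand{\Yy}{{\mathcal Y}}
\newcommand{\Zz}{{\mathcal Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Conditional expectation via two sample means]{Estimating conditional expectation:\\ a proof via two sample means}
\author{Claude}
\date{Autonomous unpublished manuscript}

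\begin{abstract}
We give a short proof of L\^e's consistency theorem for a regularized estimator of conditional expectation. The normal equation bounds the error in terms of two Hilbert-space-valued sample means, and computing their variances finishes the proof. The argument allows more regularization sequences and gives a smaller bound for the sample error. We also reprove L\^e's generalization of Vapnik's theorem and her uniform consistency theorem.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We write $\Pp(\Xx)$ for the set of probability measures on a measurable space $\Xx$, and $\mu_\Xx$, $\mu_\Yy$ for the marginals of $\mu\in\Pp(\Xx\times\Yy)$. The bounded linear operators between normed spaces $E_1$ and $E_2$ form the space $\Ll(E_1,E_2)$. We drop the subscript of a norm or inner product when the space is clear.

Suppose that a learner knows a measurable function $g:\Yy\to\R$ and observes a sample
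\[
S_m=\big((x_1,y_1),\ldots,(x_m,y_m)\big)\in(\Xx\times\Yy)^m
\]
of independent pairs with an unknown common law $\mu$. The task is to recover the conditional expectation
\begin{equation}\label{eq:r}
r_g^\mu(x)\coloneqq\E_\mu\big(g(y)\mid x\big).
\end{equation}

For $\Xx\subset\R^d$, integrating \eqref{eq:r} over lower orthants gives a linear equation for $r^\mu_g$ in which both the operator and the right-hand side must be estimated. This view of regression as a stochastic ill-posed problem is due to Vapnik and Izmailov \cite{Vapnik1998,VI2015}. The main theorem of L\^e's paper \cite[Theorem 3.3]{Le2026} says that the Tikhonov solution of the empirical equation converges in probability to $r_g^\mu$, in the norm of a reproducing kernel Hilbert space (RKHS) containing $r_g^\mu$.

L\^e first extends a theorem of Vapnik \cite[Theorem 7.2]{Vapnik1998}, which reduces the problem to bounding the errors of the empirical operator and of the empirical right-hand side. She bounds the former in operator norm, using Fefferman's extension theorem, a Koksma--Hlawka inequality, symmetrization and the Sauer--Shelah lemma. The latter requires a truncation and a second symmetrization.

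Our proof uses none of these steps. The observation behind it is that the empirical operator need not be estimated in norm: it is enough to evaluate its adjoint at \emph{one fixed vector}. That value is a sample mean, and so is the residual of the empirical equation at $r^\mu_g$. A two-line inequality bounds the error in terms of these two means, and the only probabilistic fact needed about them is that variances of independent summands add. The ingredients are classical, and their sources are given in Remarks \ref{rem:vapnik} and \ref{rem:other}.

Section \ref{sec:vapnik} treats abstract equations. It contains a short proof of L\^e's version of Vapnik's theorem (Theorem \ref{thm:vapnik}) and the inequality just mentioned (Lemma \ref{lem:key}). In Section \ref{sec:est} we prove the main theorem (Theorem \ref{thm:main}), compare it with earlier results (Remarks \ref{rem:gamma}--\ref{rem:other}), and deduce uniform consistency (Theorem \ref{thm:uniform}). The proof of Theorem \ref{thm:main} relies only on Lemmas \ref{lem:key} and \ref{lem:dense}.

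\section{Stochastic ill-posed problems in Hilbert spaces}\label{sec:vapnik}

\begin{theorem}[{L\^e \cite[Theorem 2.1]{Le2026}}]\label{thm:vapnik}
Let $\Mm$ be a closed convex subset of a real Hilbert space $E_1$, let $E_2$ be a normed space, and let $A\in\Ll(E_1,E_2)$ be injective on $\Mm$. Fix $f\in\Mm$ and put $F=Af$. To each point $S_m$ of a probability space $(\Xx_m,\mu_m)$, $m\ge1$, assign $A_{S_m}\in\Ll(E_1,E_2)$ and $F_{S_m}\in E_2$. Let $\gamma_m>0$.

1) The functional $R(h)\coloneqq\|A_{S_m}h-F_{S_m}\|^2+\gamma_m\|h\|^2$ attains its infimum over $\Mm$ at exactly one point $f_{S_m}$.

2) Suppose that $C_1>0$, $C_2\ge0$ and $(C_1+C_2\|f\|)^2<\eps$. There is $\gamma_0>0$, depending only on $\eps,C_1,C_2,f,A,\Mm$, such that for $\gamma_m\le\gamma_0$ the outer measure $\mu_m^*$ satisfies
\begin{equation}\label{eq:vapnik}
\begin{aligned}
\mu_m^*\{\|f_{S_m}-f\|^2>\eps\}
&\le\mu_m^*\{\|F_{S_m}-F\|>C_1\sqrt{\gamma_m}\}\\
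&\quad+\mu_m^*\{\|A_{S_m}-A\|_{\mathrm{op}}>C_2\sqrt{\gamma_m}\}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
1) The first term of $R$ is convex and the second is a multiple of a squared Hilbert norm. Hence, for $h,k\in\Mm$ and $0<t<1$,
\[
\inf_\Mm R\le R\big((1-t)h+tk\big)\le(1-t)R(h)+tR(k)-\gamma_mt(1-t)\|h-k\|^2 .
\]
The case $t=1/2$ shows that a minimizing sequence is Cauchy. Its limit $f_{S_m}\in\Mm$ is a minimizer, since $R$ is continuous. Now take $h=f_{S_m}$, subtract $(1-t)R(h)$, divide by $t$ and let $t\to0$. This gives
\begin{equation}\label{eq:growth}
R(f_{S_m})+\gamma_m\|f_{S_m}-k\|^2\le R(k)\qquad\text{for all }k\in\Mm,
\end{equation}
and in particular uniqueness.

2) Put $b\coloneqq C_1+C_2\|f\|$. The set
\[
\Nn\coloneqq\{h\in\Mm:\|h\|^2\le\|f\|^2+b^2-\eps\}
\]
is closed, bounded and convex, hence weakly compact (possibly empty). So $A(\Nn)$ is weakly compact, hence closed. Since $b^2<\eps$ we have $f\notin\Nn$, and injectivity gives $F\notin A(\Nn)$. Choose $\delta>0$ with $\|Ah-F\|>\delta$ for all $h\in\Nn$, and put $\gamma_0\coloneqq\delta^2/(b+\|f\|)^2$.

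Let $\gamma_m\le\gamma_0$. Suppose that some $S_m$ lies in the event on the left of \eqref{eq:vapnik} and in neither event on the right, and write $h=f_{S_m}$. Then $\|A_{S_m}f-F_{S_m}\|\le b\sqrt{\gamma_m}$, so \eqref{eq:growth} with $k=f$ gives
\[
\gamma_m^{-1}\|A_{S_m}h-F_{S_m}\|^2+\|h\|^2\le\|f\|^2+b^2-\eps\le\|f\|^2 .
\]
Thus $h\in\Nn$, and yet
\begin{align*}
\|Ah-F\|&\le\|(A-A_{S_m})h\|+\|A_{S_m}h-F_{S_m}\|+\|F_{S_m}-F\|\\
&\le(C_2\|f\|+\|f\|+C_1)\sqrt{\gamma_m}\le\delta .
\end{align*}
This contradiction shows that the event on the left is covered by the two on the right, which proves \eqref{eq:vapnik}.
\end{proof}

In our application $E_2$ is a Hilbert space and $\Mm=E_1$. In that case the following inequality can take the place of Theorem \ref{thm:vapnik}.

\begin{lemma}\label{lem:key}
Let $E_1,E_2$ be real Hilbert spaces, $T\in\Ll(E_1,E_2)$, $G\in E_2$ and $\gamma>0$. Let $\hat f=(T^*T+\gamma)^{-1}T^*G$ be the minimizer of $\|Th-G\|^2+\gamma\|h\|^2$ over $h\in E_1$. Given $f\in E_1$, put $u\coloneqq\hat f-f$ and $e\coloneqq G-Tf$. Then for every $w\in E_2$
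\begin{equation}\label{eq:key}
\|u\|^2+\gamma^{-1}\|Tu\|^2\le\|T^*w-f\|^2+\gamma^{-1}\|e-\gamma w\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $(T^*T+\gamma)u=T^*e-\gamma f$. Pair this with $u/\gamma$, and add and subtract $\la T^*w,u\ra=\la w,Tu\ra$:
\[
\|u\|^2+\gamma^{-1}\|Tu\|^2=\la T^*w-f,u\ra+\gamma^{-1}\la e-\gamma w,Tu\ra .
\]
Now apply $\la p,q\ra\le\frac12\|p\|^2+\frac12\|q\|^2$ to both terms on the right.
\end{proof}

\begin{remark}\label{rem:vapnik}
(1) Inequality \eqref{eq:growth} is the standard quadratic growth property of strongly convex functions. The proof in \cite{Le2026} also uses weak compactness and the final triangle inequality, but it starts from $R(f_{S_m})\le R(f)$ and then needs a separate lemma to control $\la f_{S_m}-f,f\ra$. The extra term in \eqref{eq:growth} makes that lemma unnecessary.

(2) Writing the solution of $Af=F$ as $f=A^*w$ is the classical source condition of regularization theory \cite{EHN1996}. Allowing a remainder $f-A^*w$ is the method of approximate source conditions; see Hofmann, D\"uvelmeyer and Krumbiegel \cite{HDK2006}. Lemma \ref{lem:key} applies this idea directly to the perturbed operator $T$. For general variational estimates with noise in both data and operator, see Hohage and Werner \cite{HW2022}.
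\end{remark}

\section{Estimating conditional expectation with two sample means}\label{sec:est}

Let $\Xx\subset\R^d$ be compact, let $\Yy$ be a measurable space, and put $\Zz\coloneqq\Xx\times\Yy$. Let $K$ be a Mercer kernel on $\Xx$, that is, a continuous, symmetric, positive semidefinite kernel. Its RKHS $\Hh_K$ is separable and consists of continuous functions. The map $x\mapsto K_x\coloneqq K(x,\cdot)\in\Hh_K$ is continuous, and
\[
h(x)=\la h,K_x\ra\quad(h\in\Hh_K),\qquad\|K_x\|^2\le C_K\coloneqq\max_{x'\in\Xx}K(x',x').
\]
In \cite{Le2026} both $\Xx$ and $K$ are smooth. We need this only for the $C^r$ statement in Theorem \ref{thm:uniform}.

Fix a compact rectangle $Q$ whose interior contains $\Xx$, and let $\nu$ be the uniform probability measure on $Q$. For $x\in\Xx$ let $I_x$ be the indicator function of $\{a\in Q:a\ge x\text{ coordinatewise}\}$; in the notation of \cite{Le2026}, $I_x(a)=I^{(d)}(a,x)$. The map $x\mapsto I_x\in L^2(Q,\nu)$ is continuous by dominated convergence, and $\|I_x\|\le1$. Each $\lambda\in\Pp(\Xx)$ defines a bounded operator $A_\lambda:\Hh_K\to L^2(Q,\nu)$, whose adjoint is read off from the reproducing property:
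\begin{equation}\label{eq:A}
A_\lambda h\coloneqq\int_\Xx h(x)I_x\,d\lambda(x),\qquad
A_\lambda^*w=\int_\Xx\la w,I_x\ra K_x\,d\lambda(x).
\end{equation}

The next lemma is the dual form of the injectivity statement in \cite[Lemma 3.1]{Le2026}, and its proof has the same idea.

\begin{lemma}\label{lem:dense}
If $\supp\lambda=\Xx$, then the range of $A_\lambda^*$ is dense in $\Hh_K$.
\end{lemma}

\begin{proof}
Let $h$ be orthogonal to the range, so that $A_\lambda h=0$. For $\varphi\in C_c^\infty(\operatorname{int}Q)$ put $w\coloneqq(-1)^d\operatorname{vol}(Q)\,\partial_1\cdots\partial_d\varphi$. The fundamental theorem of calculus gives $\la w,I_x\ra=\varphi(x)$, whence $\int\varphi h\,d\lambda=\la w,A_\lambda h\ra=0$. Every polynomial agrees on $\Xx$ with such a $\varphi$, so $\int h^2\,d\lambda=0$ by the Weierstrass theorem. As $h$ is continuous and $\lambda$ has full support, $h=0$.
\end{proof}

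Following \cite{Le2026}, let $\Pp_K(\Zz)$ be the set of $\mu\in\Pp(\Zz)$ such that
\begin{itemize}
\item[(i)] $\mu_\Xx$ has support $\Xx$;
\item[(ii)] some version $r_g^\mu$ of \eqref{eq:r} belongs to $\Hh_K$.
\end{itemize}
For $S_m\in\Zz^m$ put
\[
A_{S_m}h\coloneqq\frac1m\sum_{i=1}^mh(x_i)I_{x_i},\qquad
B^g_{S_m}\coloneqq\frac1m\sum_{i=1}^mg(y_i)I_{x_i}.
\]
L\^e's estimator with parameter $\gamma_m>0$ is
\begin{equation}\label{eq:estimator}
f_{S_m}\coloneqq\operatorname*{arg\,min}_{h\in\Hh_K}
\Big(\|A_{S_m}h-B^g_{S_m}\|_{L^2(Q,\nu)}^2+\gamma_m\|h\|^2_{\Hh_K}\Big).
\end{equation}
By the formula for $\hat f$ in Lemma \ref{lem:key}, it depends continuously on the points $(x_i,g(y_i))$. It is therefore measurable in $S_m$, and outer measures are not needed. Below, $\E$ denotes expectation with respect to $\mu^m$.

\begin{theorem}[{cf.\ \cite[Theorem 3.3]{Le2026}}]\label{thm:main}
Let $\mu\in\Pp_K(\Zz)$ satisfy $\int g^2\,d\mu_\Yy\le M$, where $0<M<\infty$.

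1) For all $m\ge1$ and $w\in L^2(Q,\nu)$,
\begin{equation}\label{eq:mse}
\E\|f_{S_m}-r_g^\mu\|_{\Hh_K}^2\le\|A_{\mu_\Xx}^*w-r_g^\mu\|^2
+\Big(\gamma_m+\frac{C_K}m\Big)\|w\|^2+\frac M{m\gamma_m}.
\end{equation}

2) Suppose that
\begin{equation}\label{eq:rate}
\gamma_m\to0\qquad\text{and}\qquad m\gamma_m\to\infty .
\end{equation}
Then $\E\|f_{S_m}-r_g^\mu\|_{\Hh_K}^2\to0$. In particular, for every $\eps>0$,
\[
\lim_{m\to\infty}\mu^m\big\{\|f_{S_m}-r_g^\mu\|_{\Hh_K}\ge\eps\big\}=0 .
\]

3) For every $\eps>0$ there is $\gamma_0>0$, independent of $m$, such that
\begin{equation}\label{eq:tail}
\mu^m\big\{\|f_{S_m}-r_g^\mu\|_{\Hh_K}^2>\eps\big\}\le\frac{8M}{\eps\,m\gamma_m}
\qquad\text{whenever }\gamma_m\le\gamma_0 .
\end{equation}
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:key} with $T=A_{S_m}$, $G=B^g_{S_m}$, $\gamma=\gamma_m$ and $f=r_g^\mu$, so that $u=f_{S_m}-r_g^\mu$. Write $A=A_{\mu_\Xx}$.

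\underline{Step 1.} {\it Two variances.} Let $\xi_1,\ldots,\xi_m$ be i.i.d.\ square-integrable vectors in a separable Hilbert space, and let $c$ be a fixed vector. Since the $\xi_i-\E\xi_i$ are independent and centered, expanding the square gives
\[
\E\Big\|\frac1m\sum_{i=1}^m\xi_i-c\Big\|^2
=\|\E\xi_1-c\|^2+\frac{\E\|\xi_1\|^2-\|\E\xi_1\|^2}m .
\]
For fixed $w$, both random vectors on the right of \eqref{eq:key} are such means:
\[
T^*w=\frac1m\sum_{i=1}^m\la w,I_{x_i}\ra K_{x_i},\qquad
e=\frac1m\sum_{i=1}^m\big(g(y_i)-f(x_i)\big)I_{x_i}.
\]
The summands of the first have expectation $A^*w$ by \eqref{eq:A}, and squared norm at most $C_K\|w\|^2$. By \eqref{eq:r}, the summands of the second have expectation $0$, and second moment at most $\E_\mu(g(y)-f(x))^2\le\E_\mu g(y)^2\le M$. Hence, for fixed $c\in\Hh_K$ and $c'\in L^2(Q,\nu)$,
\begin{equation}\label{eq:var}
\begin{aligned}
\E\|T^*w-c\|^2&\le\|A^*w-c\|^2+C_K\|w\|^2/m,\\
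\E\|e-c'\|^2&\le\|c'\|^2+M/m .
\end{aligned}
\end{equation}
Taking expectations in \eqref{eq:key}, with $c=f$ and $c'=\gamma w$, we get
\begin{equation}\label{eq:full}
\E\|u\|^2+\gamma^{-1}\E\|Tu\|^2\le\|A^*w-f\|^2+\Big(\gamma+\frac{C_K}m\Big)\|w\|^2+\frac M{m\gamma}.
\end{equation}
This proves 1).

\underline{Step 2.} {\it Consistency.} Under \eqref{eq:rate}, the right-hand side of \eqref{eq:full} tends to $\|A^*w-f\|^2$. By Lemma \ref{lem:dense}, the choice of $w$ makes this limit as small as we like. So $\E\|u\|^2\to0$, and Markov's inequality completes the proof of 2).

\underline{Step 3.} {\it The tail bound.} Choose first $w$, by Lemma \ref{lem:dense}, and then $\gamma_0$ so that
\[
\|A^*w-f\|^2+\gamma_0\|w\|^2\le\eps/4,\qquad\gamma_0C_K\|w\|^2\le M .
\]
Let $\gamma\le\gamma_0$ and put $Z\coloneqq\|T^*w-A^*w\|^2+\gamma^{-1}\|e\|^2$. From \eqref{eq:key} and $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$ we get $\|u\|^2\le\eps/2+2Z$. From \eqref{eq:var} we get $\E Z\le2M/(m\gamma)$. Markov's inequality for the event $\{Z>\eps/4\}$ now gives \eqref{eq:tail}.
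\end{proof}

\begin{remark}[Admissible sequences $\gamma_m$]\label{rem:gamma}
In \cite[Theorem 3.3]{Le2026} it is assumed that $\gamma_m\to0$ and that, for some $\beta_m>0$, both $\beta_m\sqrt{\gamma_m}$ and $m\gamma_m/(\beta_m^2\log m)$ tend to infinity. Multiplying the square of the first quantity by the second gives $m\gamma_m^2/\log m\to\infty$, so \eqref{eq:rate} holds. Thus Theorem \ref{thm:main} contains L\^e's theorem. For $\gamma_m=m^{-a}$, the admissible range grows from $0<a<1/2$ to $0<a<1$.
\end{remark}

\begin{remark}[Comparison with L\^e's sample error bound]\label{rem:Le}
The proof of \cite[Theorem 3.3]{Le2026} ends with an explicit bound for the probability in \eqref{eq:tail}, also valid for all sufficiently small $\gamma_m$. That bound is a sum of nonnegative terms, two of which are
\[
\frac{3M}{C_1\beta_m\sqrt{\gamma_m}}\qquad\text{and}\qquad
4(2m+1)^d\exp\Big(-\frac{mC_1^2\gamma_m}{288\beta_m^2}\Big),
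\]
where $0<C_1<\sqrt\eps$. If the sum is less than $1$, the second term forces $\beta_m<C_1\sqrt{m\gamma_m}/16$. The first term then exceeds $48M/(\eps\sqrt m\,\gamma_m)$. So \eqref{eq:tail} implies that bound, and is smaller by a factor of at least $6\sqrt m$ whenever that bound is nontrivial.
\end{remark}

\begin{remark}[Comparison with related methods]\label{rem:other}
The first term in \eqref{eq:estimator} is a quadratic form in the residuals $h(x_i)-g(y_i)$. Up to normalization its matrix $(\la I_{x_i},I_{x_j}\ra)$ is the $V$-matrix of \cite{VI2015}. Hence \eqref{eq:estimator} is also a kernel maximum moment estimator in the sense of \cite{ZISM2020}. For estimators of this type, Mastouri et al.\ \cite{Mastouri2021} obtain rates in the RKHS norm, assuming bounded responses and a source condition. Theorem \ref{thm:main} assumes neither.

Replacing uniform laws of large numbers by Hilbert-space-valued sample means is a familiar device in kernel ridge regression \cite{DeVito2005,SZ2007}. Working with the residual of the estimated equation at the true solution is standard in nonparametric instrumental regression \cite{CFR2007,DFFR2011}. These analyses bound the error of the estimated operator in norm, and then compare the empirical regularized solution with the population one. Such a route can also be adapted to give consistency of \eqref{eq:estimator} under \eqref{eq:rate}. Lemma \ref{lem:key} dispenses with both of its steps.
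\end{remark}

The estimates \eqref{eq:var} and \eqref{eq:full} also give consistency uniformly in $\mu$, in weaker norms.

\begin{theorem}[{cf.\ \cite[Theorem 3.10]{Le2026}}]\label{thm:uniform}
Assume \eqref{eq:rate}, and let $\Pp_0\subset\Pp_K(\Zz)$ have the following properties.
\begin{itemize}
\item[(U1)] For some $C_0,M>0$, every $\mu\in\Pp_0$ satisfies $\|r_g^\mu\|_{\Hh_K}\le C_0$ and $\int g^2\,d\mu_\Yy\le M$.
\item[(U2)] All measures in the weak closure of $\{\mu_\Xx:\mu\in\Pp_0\}$ have full support.
\end{itemize}
Then, for every compact operator $J$ from $\Hh_K$ to a Banach space,
\begin{equation}\label{eq:uniform}
\lim_{m\to\infty}\sup_{\mu\in\Pp_0}\E\|J(f_{S_m}-r_g^\mu)\|=0 .
\end{equation}
In particular, if $\Xx$ is a compact smooth submanifold, possibly with boundary, and $K$ is smooth, then for all integers $r\ge0$ and all $\eps>0$
\[
\lim_{m\to\infty}\sup_{\mu\in\Pp_0}\mu^m\big\{\|f_{S_m}-r_g^\mu\|_{C^r(\Xx)}\ge\eps\big\}=0 .
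\]
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:uniform} fails. Then, along a subsequence of sample sizes $m$, there are laws $\mu_{(m)}\in\Pp_0$ under which the errors $u_m$ satisfy $\inf_m\E\|Ju_m\|>0$. Since $\Pp(\Xx)$ is compact and metrizable in the weak topology, we may assume that the $\Xx$-marginals $\lambda_m$ of $\mu_{(m)}$ converge weakly to some $\lambda$. By (U2), $\supp\lambda=\Xx$. Inequality \eqref{eq:full} with $w=0$ gives
\begin{equation}\label{eq:w0}
\limsup_m\E\|u_m\|^2\le C_0^2,\qquad\E\|A_{S_m}u_m\|^2\to0 .
\end{equation}

Fix $\phi\in\Hh_K$ and $w\in L^2(Q,\nu)$. The map $\psi(x)\coloneqq\phi-\la w,I_x\ra K_x$ is continuous, and $\lambda_m\otimes\lambda_m\to\lambda\otimes\lambda$ weakly, so
\begin{equation}\label{eq:cont}
\|\phi-A_{\lambda_m}^*w\|^2=\iint\la\psi(x),\psi(x')\ra\,d\lambda_m(x)\,d\lambda_m(x')
\longrightarrow\|\phi-A_\lambda^*w\|^2 .
\end{equation}
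Apply the Cauchy--Schwarz inequality to both terms of
\[
\la u_m,\phi\ra=\la u_m,\phi-A_{S_m}^*w\ra+\la A_{S_m}u_m,w\ra .
\]
By \eqref{eq:var}, \eqref{eq:w0} and \eqref{eq:cont}, this yields $\limsup_m\E|\la u_m,\phi\ra|\le C_0\|\phi-A_\lambda^*w\|$. As $w$ is arbitrary, Lemma \ref{lem:dense} shows that $\E|\la u_m,\phi\ra|\to0$.

Let $(\phi_k)$ be an orthonormal basis of $\Hh_K$, and let $\eta_N$ be the norm of $J$ on $\{\phi_1,\ldots,\phi_N\}^\perp$. Then
\[
\|Ju_m\|\le\sum_{k\le N}|\la u_m,\phi_k\ra|\,\|J\phi_k\|+\eta_N\|u_m\|,
\]
so $\limsup_m\E\|Ju_m\|\le C_0\eta_N$ for every $N$. A compact operator maps weakly null sequences to norm null sequences, so $\inf_N\eta_N=0$. This contradiction proves \eqref{eq:uniform}.

The last assertion follows from \eqref{eq:uniform} and Markov's inequality, because in the smooth case the inclusion $\Hh_K\to C^r(\Xx)$ is compact. We recall the reason for this standard fact. If $k$ is a smooth kernel on an open subset of $\R^n$, then each $h\in\Hh_k$ is smooth and
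\[
|\partial^\alpha h(x)|^2\le\|h\|_{\Hh_k}^2\,\partial_x^\alpha\partial_{x'}^\alpha k(x,x')\big|_{x'=x}
\]
for every multi-index $\alpha$ \cite[Corollary 4.36]{SC2008}. Apply this to $K$ on the interiors of finitely many closed coordinate balls or half-balls covering $\Xx$. All derivatives are bounded there, so they are Lipschitz and extend to the boundary. Thus the unit ball of $\Hh_K$ is bounded in $C^{r+1}(\Xx)$, and by the Arzel\`a--Ascoli theorem it is relatively compact in $C^r(\Xx)$.
\end{proof}

\end{document}
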